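# Limits to the Sufficient Reduction of Normal Correlation Matrices

Claude

*Autonomous unpublished manuscript*

## Summary

We study how far covariance reducing models extend to sample correlation matrices from normal populations, with $p$ variables and $n\ge p$ degrees of freedom. All sufficient linear reductions are characterized. When the population correlation matrices differ, there is no central subspace. If in addition they share no block diagonal structure, every dimension reduction subspace has dimension at least $p-1$. For $p\ge3$ and almost all choices of $h$ populations that differ in one correlation, a smooth sufficient statistic needs $\min\{h-1,p(p-1)/2\}$ coordinates, although three suffice for covariance matrices. Two populations differing in one correlation can be separated almost perfectly by the sample correlation matrix, and hardly at all by any linear statistic that fails to determine it.

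In large samples the central mean subspace retains at least the fraction $16\kappa(1+\kappa)^2/(\kappa^2+6\kappa+1)^2$ of the Fisher information, where $\kappa$ is the population condition number, and this bound is sharp. A data-dependent rescaling, which uses the population matrix at which information is evaluated, reduces the relative loss to $O(p/n)$ uniformly in $\kappa$.

*Some key words:* Central subspace; Correlation matrix; Covariance reducing model; Kantorovich inequality; Sufficient statistic.

## 1. Introduction

We consider the comparison of $h\ge2$ normal populations of a random vector $X\in\mathbb R^p$ through their sample correlation matrices $R_1,\ldots,R_h$. For covariance matrices, Cook & Forzani (2008) gave an exact theory of reduction. If $S_g$ is Wishart with scale matrix $\Sigma_g$, then $\alpha^TS_g\alpha$ is sufficient for $g$ precisely when $\operatorname{span}(\alpha)$ contains

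$$
\mathcal M=\sum_{g=2}^h\operatorname{span}(\Sigma_g^{-1}-\Sigma_1^{-1}). \tag{1}
$$

They called $\mathcal M$ the central mean subspace. Their article closes by suggesting a parallel theory for correlation matrices, noting that $\mathcal M$ remains well defined and that their estimator remains Fisher consistent. These observations leave open whether $\alpha^TR_g\alpha$ preserves the information in $R_g$. We show that it can lose nearly all of that information, and that moderately larger subspaces need not help.

It has long been recognized that covariance methods can fail when applied to correlations (Cudeck, 1989). Schott (1998) and Boik (2003) developed spectral models for correlation matrices, and Faran et al. (2021) modelled differences caused by perturbing individual variables. These approaches impose structure on the population matrices, whereas our question concerns sufficiency of functions of the sample matrices. The large-sample information in a full correlation matrix underlies the test of Jennrich (1970), and its geometry was developed for Gaussian copulas by Hoff, Niu & Wellner (2014) and Segers, van den Akker & Werker (2014). The last article is the closest to our large-sample results. It characterizes efficiency of pseudo-likelihood estimation and gives examples with efficiency as low as 20 percent. We use the same geometry to obtain a sharp worst-case bound and a bound that applies to all subspaces of a given dimension. We know of no earlier counterpart to our finite-sample results.

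Exact reductions are studied in §2, and approximate reductions at a fixed sample size in §3. Large samples are considered in §4, and §5 introduces a rescaled reduction. Proofs are in the Appendix.

Throughout, $n\ge p\ge2$, $m=p(p-1)/2$, and population matrices are positive definite. A symmetric matrix is hollow if its diagonal is zero. We identify hollow matrices with vectors in $\mathbb R^m$, and a correlation matrix $R$ with $r=(r_{ij})_{i<j}$. The elementwise product is $\circ$. For matrices, $\langle A,B\rangle=\operatorname{tr}(A^TB)$, with norm $\|\cdot\|$; the operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm nuc}$. The orthogonal projection onto a subspace $\mathcal S$ is $P_{\mathcal S}$. The total variation distance between the laws of $U$ and $V$ is ${\rm TV}(U,V)\in[0,1]$.

## 2. Population results

### 2·1. *Correlation reductions*

From now on $\Sigma_g$ is a correlation matrix, and $R_g$ is the correlation matrix of $S_g\sim W(\Sigma_g,p,n)$. This covers centred normal samples of size $n+1$ with arbitrary means and variances. Following Cook & Forzani (2008), we compare populations at a common sample size. A statistic $T$ is sufficient if the conditional law of $R_g$ given $T(R_g)$ is free of $g$. When $\alpha^TR\alpha$ is sufficient, $\operatorname{span}(\alpha)$ is a dimension reduction subspace. Sufficiency is required at only one value of $n$.

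Write $\Sigma_g^{-1}=(\omega_{g,ij})$, and let $a_g\in\mathbb R^m$ contain the partial correlations $a_{g,ij}=-\omega_{g,ij}/(\omega_{g,ii}\omega_{g,jj})^{1/2}$. Rescale the variables so that the precision matrix has unit diagonal, and substitute $s_{ij}=t_it_jr_{ij}$ in the Wishart density. This gives Fisher's (1962) result that the density of $R_g$ is proportional to $|R|^{(n-p-1)/2}F(a_g\circ r)$, where

$$
F(x)=\int_{(0,\infty)^p}\Big(\prod_i t_i^{n-1}\Big)\exp\Big(-\frac12\sum_it_i^2+\sum_{i<j}x_{ij}t_it_j\Big)\,dt .
$$

By the factorization theorem, $T$ is sufficient if and only if each of the analytic functions

$$
\ell_g(r)=\log F(a_g\circ r)-\log F(a_1\circ r) \tag{2}
$$

is almost everywhere a function of $T$.

Form a graph on the variables by joining $i$ and $j$ when $a_{g,ij}\ne0$ for some $g$. Its connected components, called blocks, give the finest partition under which all the $\Sigma_g$ are block diagonal. A block is active if its correlation matrix varies with $g$.

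**PROPOSITION 1.** *A linear statistic $L(R)$ is sufficient if and only if it determines $r_{ij}$ for every edge $\{i,j\}$ of every active block.*

Thus a difference anywhere in a block forces us to retain the sample correlations on all its edges, including edges whose population partial correlations never change.

### 2·2. *Central subspaces*

The central subspace exists when the intersection of all dimension reduction subspaces is itself a dimension reduction subspace. For Wishart matrices it always exists and equals $\mathcal M$. Let $\mathbb R^{\mathcal J}$ denote the vectors supported on a block $\mathcal J$.

**COROLLARY 1.** *A subspace is a dimension reduction subspace for the $R_g$ if and only if, for each active block $\mathcal J$, it contains a hyperplane $\{x\in\mathbb R^{\mathcal J}:w^Tx=0\}$ with $w_j\ne0$ for all $j\in\mathcal J$. Consequently:*

*(i) the smallest possible dimension is $\sum(|\mathcal J|-1)$, summed over the active blocks;*

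*(ii) every sufficient reduction $\alpha^TR\alpha$ determines all sample correlations within each active block;*

*(iii) the central subspace exists if and only if $\Sigma_1=\cdots=\Sigma_h$.*

If there is a single block and the populations differ, a sufficient quadratic reduction is therefore a one-to-one function of $R$, whatever the dimension of $\mathcal M$.

### 2·3. *Nonlinear reductions*

A nonzero hollow matrix has rank at least two, so $\dim(\mathcal M)\ge2$ whenever the populations differ. Equality holds if only the correlation between $X_1$ and $X_2$ varies. For Wishart matrices, the three entries of a symmetric $2\times2$ matrix are then sufficient, however large $h$ and $p$ may be.

**PROPOSITION 2.** *Let $p\ge3$, and consider the $h$-tuples of correlation matrices that agree except in the correlation between $X_1$ and $X_2$. For Lebesgue almost every such tuple and every $n\ge p$, a sufficient statistic with values in $\mathbb R^k$ that is continuously differentiable on some nonempty open set must have*

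$$
k\ge\min\{h-1,\ p(p-1)/2\}.
$$

The bound is attained by either $(\ell_2,\ldots,\ell_h)$ or $r$. These two statistics are sufficient for arbitrary normal populations, so knowing that only one correlation varies generically saves no dimensions.

The proof uses the regression

$$
X_1=\theta X_2+\sum_{j=3}^pb_jX_j+(1-\theta^2)^{1/2}\varepsilon,\qquad |\theta|<1, \tag{3}
$$

where $\varepsilon,X_2,\ldots,X_p$ are independent standard normal variables and $b_3,\ldots,b_p$ are distinct positive constants. Changing $\theta$ changes only one correlation.

## 3. Approximate reduction with $n$ specified

Failure of exact sufficiency might in principle entail only a small loss. Model (3), with $\theta$ near one, shows that the loss can be almost complete.

**PROPOSITION 3.** *Fix $n\ge p\ge3$ and $\epsilon>0$. There are two correlation matrices, differing in one correlation, such that*

$$
{\rm TV}(R_1,R_2)>1-\epsilon,\qquad \sup_L{\rm TV}\{L(R_1),L(R_2)\}<\epsilon .
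$$

*The supremum is over all linear maps that are not one-to-one on the set of correlation matrices.*

The map $L$ may be chosen with knowledge of both populations and may retain $m-1$ linear combinations of the $m$ correlations. All quadratic reductions of dimension at most $p-2$ are included. In the example the populations are distinguished by the distance of $R$ from the curved surface of singular correlation matrices, and projection along any fixed direction obscures that distance.

## 4. Central mean subspaces in large samples

To measure the loss between nearby populations, consider $\Sigma+\tau\Delta$, where $\Sigma$ is a correlation matrix and $\Delta\ne0$ is hollow. The central mean subspace of this family is $\mathcal M=\operatorname{span}(\Sigma^{-1}\Delta)$. The Fisher information for $\tau$ at zero in a statistic $T$ is

$$
i_n(T)=\operatorname{var}\{E(\xi\mid T)\},\qquad \xi=\tfrac12\operatorname{tr}\{\Sigma^{-1}\Delta\Sigma^{-1}(S-n\Sigma)\}.
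$$

For a subspace $\mathcal S$ with basis matrix $\alpha$, define its efficiency by

$$
e(\mathcal S)=\lim_{n\to\infty}i_n(\alpha^TR\alpha)/i_n(R).
$$

The limit exists by Proposition A2. The comparison is with $R$, so information lost in passing from covariances to correlations is not counted.

**PROPOSITION 4.** *Let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $\Sigma$. For every $p$ and every hollow $\Delta\ne0$,*

$$
e(\mathcal M)\ge\frac{16\kappa(1+\kappa)^2}{(\kappa^2+6\kappa+1)^2}
=1-\frac{(\kappa-1)^4}{(\kappa^2+6\kappa+1)^2}. \tag{4}
$$

*For every rational $\kappa>1$, equality holds for some $p$, $\Sigma$ and $\Delta$.*

With $\gamma(x)=(1+x)^2/(4x)$, the classical Kantorovich bound on the efficiency of least squares is $1/\gamma(\kappa)$ (Watson, 1955; Bloomfield & Watson, 1975). Bound (4) is its iterate, $1/\gamma\{\gamma(\kappa)\}$. The worst loss is of fourth order near $\kappa=1$, while the worst efficiency behaves as $16/\kappa$ for large $\kappa$. Table 1 gives some values.

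Table 1: Smallest possible efficiency of the central mean subspace.

| $\kappa$ | 2 | 5 | 10 | 30 | 100 |
|---|---|---|---|---|---|
| Efficiency | 0·997 | 0·918 | 0·747 | 0·395 | 0·145 |

The next result shows that a few additional directions, even if optimally chosen, need not recover the loss.

**PROPOSITION 5.** *Let $p=ks+1$, where $s\ge2$ is an integer and $k\ge2$ is even. There are $\Sigma$ and $\Delta$ with $\dim(\mathcal M)=2$ such that, for every $q$ and every $q$-dimensional subspace $\mathcal S$,*

$$
e(\mathcal S)\le9\Big\{\frac1s+\frac{s^2(q+1)}{p-1}\Big\}.
$$

In this example, retaining even the fraction $18/s$ of the information requires $q+1\ge(p-1)/s^3$. Hence any guarantee of a fixed positive efficiency over all models with $\dim(\mathcal M)=2$ requires dimension proportional to $p$.

## 5. Rescaled reductions

The losses in §4 can be avoided by changing the scales of the variables before reducing. Given a reference correlation matrix $\Sigma$, let $\widehat D$ minimize

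$$
\operatorname{tr}(\Sigma^{-1}DRD)-2\log|D|
$$

over positive diagonal matrices, and put $\widetilde R=\widehat DR\widehat D$. Since $\Sigma^{-1}\circ R$ is positive definite, the objective has a positive definite Hessian and tends to infinity at the boundary and at infinity. Its minimizer is therefore unique and smooth in $R$. It is characterized by

$$
(\Sigma^{-1}\widetilde R)_{jj}=1,\qquad j=1,\ldots,p, \tag{5}
$$

which is a matrix scaling problem of the kind studied by Marshall & Olkin (1968).

**PROPOSITION 6.** *There is an absolute constant $C$ such that, for all $n\ge p$, all correlation matrices $\Sigma$, and all hollow $\Delta$ and matrices $\alpha$ with $\operatorname{span}(\Sigma^{-1}\Delta)\subseteq\operatorname{span}(\alpha)$,*

$$
i_n(\alpha^T\widetilde R\alpha)\ge(1-Cp/n)\,i_n(R).
$$

The statistic $\alpha^TE(S\mid R)\alpha$ would retain all the information at $\Sigma$, but it involves $p$-dimensional integrals. Proposition 6 shows that one convex minimization does nearly as well when $p/n$ is small, with no restriction on collinearity.

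## 6. Discussion

For Wishart matrices, the subspace that describes differences among the population matrices also gives a sufficient reduction of the sample. For correlation matrices these roles separate. The central mean subspace remains a meaningful parameter, as Cook & Forzani (2008) observed, but exact quadratic reduction can discard no correlation within an active block. Proposition 4 supports the use of $\mathcal M$ as an approximate reduction in large samples when the condition number is moderate. Propositions 3 and 5 show that some such restriction is necessary.

All our results assume normality. Propositions 4–6 concern local information, and Proposition 6 treats $\Sigma$ and $\alpha$ as given; the effect of estimating them remains to be studied. We do not claim that the power of $s$ in Proposition 5 or the rate in Proposition 6 is best possible.

## Appendix

### *Proofs*

We begin with two preliminary propositions. The first is a standard type of continuity result for image measures; see Davydov, Lifshits & Smorodina (1998).

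**PROPOSITION A1.** *Let $\phi$ be a continuously differentiable map from an open Euclidean set $O$ to a Euclidean space, with surjective derivative almost everywhere. Suppose that on each closed ball in $O$ the measurable maps $\phi_k$ are eventually continuously differentiable and converge to $\phi$ uniformly, together with their first derivatives. If $u_k\to u$ in $L^1(O)$, the image of $u_k(y)\,dy$ under $\phi_k$ converges in total variation to the image of $u(y)\,dy$ under $\phi$.*

*Proof of Proposition A1.* Taking images contracts total variation. By approximation and linearity, we may thus assume that $u_k=u$ is continuous, nonnegative and supported in a small ball about a point where the derivative is surjective. Append the same linear coordinates to $\phi$ and $\phi_k$ so that the derivative of the augmented $\phi$ is invertible there. On a sufficiently small ball, the augmented maps are eventually diffeomorphisms, and their inverses converge pointwise on the image of the limiting map. The change of variables formula and Scheffé's lemma give convergence in total variation. Dropping the appended coordinates completes the proof.

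We next describe the geometry used in §§4 and 5, which is essentially that of Segers et al. (2014). Put $W=\Sigma^{-1/2}S\Sigma^{-1/2}/n$ and $A=\Sigma^{-1/2}\Delta\Sigma^{-1/2}$, so that $\xi=(n/2)\langle A,W-I\rangle$. With $D$ ranging over diagonal matrices, define two subspaces of the symmetric matrices,

$$
\mathcal U=\{\Sigma^{1/2}D\Sigma^{1/2}\},\qquad
\mathcal V=\{\Sigma^{-1/2}(D\Sigma+\Sigma D)\Sigma^{-1/2}\}.
$$

The space $\mathcal U^\perp$ consists of the matrices $\Sigma^{-1/2}K\Sigma^{-1/2}$ with $K$ hollow, and so contains $A$. Also $\mathcal V=H\mathcal U$, where $HB=(\Sigma^{-1}B+B\Sigma^{-1})/2$. The operator $H$ is self-adjoint and positive definite, with condition number $\kappa$. Hence $\mathcal U^\perp$ and $\mathcal V$ are complementary.

Let $Q$ be the projection onto $\mathcal U^\perp$ along $\mathcal V$. Its adjoint $Q^*$ projects onto $\mathcal V^\perp$ along $\mathcal U$. The map $W\mapsto\Sigma^{-1/2}R\Sigma^{-1/2}$ fixes $I+\mathcal U^\perp$ locally and is unchanged by rescaling the variables, so its derivative at $I$ is $Q$. Write $A_*=P_{\mathcal V^\perp}A$, which is nonzero when $\Delta\ne0$.

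**PROPOSITION A2.** *Let $\mathcal B=\{\Sigma^{1/2}\alpha B\alpha^T\Sigma^{1/2}:B=B^T\}$. As $n\to\infty$,*

$$
2i_n(\alpha^TR\alpha)/n\to\|P_{Q^*\mathcal B}A\|^2,\qquad 2i_n(R)/n\to\|A_*\|^2 .
$$

*Proof of Proposition A2.* By Stirling's formula and Scheffé's lemma, the density of $Y_n=(n/2)^{1/2}(W-I)$ converges in $L^1$ to that of a standard normal element $Y$ of the symmetric matrices. The reduction is equivalent to

$$
\phi_n(Y_n)=(n/2)^{1/2}P_{\mathcal B}(\Sigma^{-1/2}R\Sigma^{-1/2}-I).
$$

These maps take values in $P_{\mathcal B}\mathcal U^\perp$. They converge locally, with their derivatives, to $P_{\mathcal B}Q$, which maps onto that space.

For a bounded function $\zeta$, apply Proposition A1 to the density of $Y_n$ and to its product with $\zeta$. If $u_n$ and $v_n$ are the densities of the two images with respect to a common dominating measure, then

$$
E\big[E\{\zeta(Y_n)\mid\phi_n(Y_n)\}^2\big]=\int v_n^2/u_n .
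$$

This converges to the corresponding quantity for $Y$, because $(u,v)\mapsto v^2/u$ is Lipschitz on every cone $|v|\le cu$. The fourth moments of $\langle A,Y_n\rangle$ are bounded, so truncation extends the convergence to $\zeta(y)=\langle A,y\rangle$. Finally, $E(\langle A,Y\rangle\mid P_{\mathcal B}QY)=\langle P_{Q^*\mathcal B}A,Y\rangle$. Taking $\alpha=I$ gives the second limit.

*Proof of Proposition 1.* The integral $F$ factors over blocks, and inactive blocks cancel in (2). This proves sufficiency of the stated condition.

Conversely, suppose that $L$ is sufficient and that $K$ is hollow with $L(K)=0$. We show that if $K$ is nonzero on an edge, labelled $\{1,2\}$, then the block containing that edge is inactive. By Fubini's theorem and continuity, each $\ell_g$ is constant along $K$. Thus the directional derivative

$$
\psi_g(r)=\partial_K\log F(a_g\circ r)=E(U_g),\qquad U_g=\sum_{i<j}K_{ij}a_{g,ij}t_it_j,
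$$

is free of $g$. Here $t$ has density proportional to the integrand of $F(a_g\circ r)$.

Set $r_{12}=x$ and all other correlations to zero, and write $y=a_{g,12}x$. Then $t_3,\ldots,t_p$ are independent $\chi_n$ variables, with mean $\mu$ and variance $\nu>0$. They are independent of $(t_1,t_2)$, whose density is proportional to

$$
(t_1t_2)^{n-1}\exp\{-(t_1-t_2)^2/2-\delta t_1t_2\},\qquad \delta=1-y .
$$

All moments are analytic in $y\in(-\infty,1)$. Under the substitution $(t_1,t_2)=(\delta^{-1/2}v+u,\delta^{-1/2}v-u)$, the density becomes proportional to

$$
(v^2-\delta u^2)^{n-1}\exp\{-v^2-(2-\delta)u^2\},\qquad v>\delta^{1/2}|u|.
$$

By dominated convergence, all moments of $\delta^{1/2}(t_1,t_2)$ converge as $y\uparrow1$ to those of $(V,V)$, where $V>0$ has density proportional to $v^{2n-2}e^{-v^2}$. In particular,

$$
\delta E_y(U_g)\to K_{12}a_{g,12}E(V^2). \tag{A1}
$$

Let $a\ne0$ be a value of $a_{g,12}$ with largest modulus. The equality of the $\psi_g$ continues analytically as $x$ moves from $0$ towards $1/a$. By (A1), $\psi_g$ diverges if $a_{g,12}=a$. Otherwise it stays bounded, since $a_{g,12}/a<1$. Hence $a_{g,12}=a$ for every $g$.

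Now take a simple path beginning with this edge, in either orientation, and label its vertices $1,2,\ldots,k$, where $k\ge3$. Differentiate $\psi_g$ once in each of $r_{23},\ldots,r_{k-1,k}$ at the points just considered. It follows that

$$
\Big(\prod_{j=2}^{k-1}a_{g,j,j+1}\Big)\operatorname{cum}_y(U_g,t_2t_3,\ldots,t_{k-1}t_k) \tag{A2}
$$

is free of $g$ for $y$ near zero, and therefore for all $y<1$. Here $\operatorname{cum}_y$ is the joint cumulant.

Expand the cumulant linearly in $U_g$. For each term other than $t_1t_2$, the arguments have total degree at most two in $(t_1,t_2)$, so the contribution is $O(\delta^{-1})$. For the remaining term,

$$
\operatorname{cum}_y(t_1t_2,t_2t_3,\ldots,t_{k-1}t_k)=\operatorname{cov}_y(t_1t_2,t_2)\,\nu^{k-3}\mu .
$$

To see this, treat $t_1t_2$ as a single factor and express the cumulant of products as a sum over connected partitions of the factors (Leonov & Shiryaev, 1959). By independence, the only contributing partition is $\{t_1t_2,t_2\},\{t_3,t_3\},\ldots,\{t_{k-1},t_{k-1}\},\{t_k\}$. Consequently, $\delta^{3/2}$ times the cumulant in (A2) tends to

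$$
K_{12}\,a\operatorname{cov}(V^2,V)\,\nu^{k-3}\mu\ne0 .
$$

The product in (A2) is therefore free of $g$.

By induction along the path, each of its partial correlations is free of $g$ and, since it belongs to an edge, nonzero. Every other edge of the block is the last edge of such a path. All partial correlations in the block are thus constant in $g$. They determine its correlation matrix, so the block is inactive.

*Proof of Corollary 1.* Let $e_1,\ldots,e_p$ be the standard basis. By linear duality, $\alpha^TR\alpha$ determines $r_{ij}$ if and only if

$$
\alpha B\alpha^T=e_ie_j^T+e_je_i^T+D
$$

for some symmetric $B$ and diagonal $D$. In that case a combination of columns $i$ and $j$ is a vector in $\operatorname{span}(\alpha)$ with support exactly $\{i,j\}$. Conversely, such a vector $x$ determines $r_{ij}$ through $x^TRx=x_i^2+x_j^2+2x_ix_jr_{ij}$.

Choose one such vector for each edge of a spanning tree of an active block $\mathcal J$. These $|\mathcal J|-1$ vectors are linearly independent and so span a hyperplane of $\mathbb R^{\mathcal J}$. Its normal has no zero coordinate, since a zero would propagate through the tree. Conversely, a hyperplane with such a normal $w$ contains $w_je_i-w_ie_j$ for all $i,j\in\mathcal J$. Proposition 1 now gives the characterization, (i) and (ii). Varying the normals shows that the intersection of all dimension reduction subspaces is $\{0\}$, which gives (iii).

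*Proof of Proposition 2.* In model (3), put $q_j=1+b_j^2-\theta^2$. For distinct $j,l\ge3$, the partial correlations are

$$
a_{12}=\theta,\quad a_{1j}=b_jq_j^{-1/2},\quad a_{2j}=-\theta b_jq_j^{-1/2},\quad a_{jl}=-b_jb_l(q_jq_l)^{-1/2}.
$$

These $m$ functions and the constant function are linearly independent. Indeed, analytic continuation around $(1+b_j^2)^{1/2}$ changes the sign of $q_j^{-1/2}$ and of no other radical. Any linear relation therefore holds for every choice of signs. It splits into separate relations for $\{1,\theta\}$, for each $\{a_{1j},a_{2j}\}$ and for each $a_{jl}$, all of which are trivial.

We can thus choose $\theta_1,\ldots,\theta_h$ so that the matrix with rows $a_g-a_1$ has rank $k_0=\min(h-1,m)$. The tuples in the proposition form an open convex subset of $\mathbb R^{m-1+h}$, on which the minors of this matrix are analytic. Its rank is therefore $k_0$ almost everywhere.

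Fix a tuple with this rank. From (2), $\nabla\ell_g(0)=\mu^2(a_g-a_1)$, where $\mu=E(\chi_n)$. By analyticity, the derivative of $\ell=(\ell_2,\ldots,\ell_h)$ has rank $k_0$ on a dense open set. Let $T$ be as in the proposition. There is an open set on which $\ell$ has rank $k_0$ and $T$ has constant rank $k'\le k$. By the constant rank theorem, there are local coordinates $(u,v)$, with $u\in\mathbb R^{k'}$, in which $T$ depends only on $u$. Since $\ell$ is continuous and almost everywhere a function of $T$, it too depends only on $u$. Hence $k_0\le k'\le k$.

*Proof of Proposition 3.* Let the columns of an $n\times p$ standard normal matrix $Z$ contain observations on $\varepsilon,X_2,\ldots,X_p$. Construct $S$ from (3) as an uncentred sum of products, and let $r_\theta(Z)$ be its correlation vector. On the open set of matrices $Z$ of full column rank, $r_\theta$ converges locally with its derivatives as $\theta\uparrow1$. Call the limit $r_*$.

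We have $|R|/(1-\theta^2)=|Z^TZ|/\prod_js_{jj}$, which almost surely has a finite positive limit. Choose positive $\theta_1,\theta_2$ with $1-\theta_1^2=\delta$ and $1-\theta_2^2=\delta^2$. The event $|R|>\delta^{3/2}$ shows that ${\rm TV}(R_1,R_2)\to1$ as $\delta\downarrow0$.

Next consider $\theta=1$. Put $b_2=1$, $t_j=s_{jj}^{1/2}$ and $u=(b_2t_2,\ldots,b_pt_p)^T$, and let $R'$ be the sample correlation matrix of $X_2,\ldots,X_p$. The map $Z\mapsto(R',u)$ has surjective derivative. Moreover $t_1^2=u^TR'u$, and the correlations with $X_1$ are $R'u/(u^TR'u)^{1/2}$. For fixed $R'$, this function of $u$ has rank $p-2$. The derivative of $r_*$ therefore has rank $(p-1)(p-2)/2+p-2=m-1$.

The limiting correlation matrix has null vector $w=(-t_1,u^T)^T$ and remains positive semidefinite as $Z$ varies. The range of the derivative is thus contained in, and so equal to, the hyperplane of hollow $K$ with $w^TKw=0$. Given $u$, the quantity $t_1^2$ is a nonconstant affine function of $R'$, because $p\ge3$. Hence $w$ has a density on $\mathbb R^p$, and any fixed hollow $K\ne0$ almost surely lies outside this hyperplane. It follows that $\Gamma^Tr_*$ has surjective derivative almost everywhere, for every $m\times(m-1)$ matrix $\Gamma$ with orthonormal columns.

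If $\theta_k\uparrow1$ and $\Gamma_k\to\Gamma$, Proposition A1 shows that both $\Gamma_k^Tr_{\theta_k}$ and $\Gamma_k^Tr_*$ converge in total variation to $\Gamma^Tr_*$. By compactness,

$$
\sup_\Gamma{\rm TV}(\Gamma^Tr_\theta,\Gamma^Tr_*)\to0\qquad(\theta\uparrow1).
$$

Every linear statistic that is not one-to-one is a function of some $\Gamma^Tr$. The triangle inequality completes the proof.

*Proof of Proposition 4.* Kantorovich's inequality states that a positive definite operator $G$ with condition number at most $x$ satisfies

$$
\langle z,Gz\rangle\langle z,G^{-1}z\rangle\le\gamma(x)\|z\|^4.
$$

Write $\gamma=\gamma(\kappa)$. Taking $G=H$ and $z=H^{1/2}U$ shows that the squared cosine between $U$ and $HU$ is at least $1/\gamma$. Since $\mathcal V=H\mathcal U$, the squared cosine between nonzero elements of $\mathcal U^\perp$ and $\mathcal V$ is at most $1-1/\gamma$. The operator $\Lambda=P_{\mathcal U^\perp}P_{\mathcal V^\perp}$ on $\mathcal U^\perp$ therefore has its eigenvalues in $[1/\gamma,1]$.

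For $B\in\mathcal U^\perp$, we have $QQ^*\Lambda B=QP_{\mathcal V^\perp}B=B$. Thus $QQ^*=\Lambda^{-1}$ on $\mathcal U^\perp$, and

$$
\|A_*\|^2=\langle A,\Lambda A\rangle,\qquad
\|Q^*A\|^2=\langle A,\Lambda^{-1}A\rangle,\qquad
\langle A,Q^*A\rangle=\|A\|^2 .
$$

When $\alpha$ spans $\mathcal M$, the space $\mathcal B$ consists of the symmetric matrices whose spans lie in $\operatorname{span}(A)$. In particular $A\in\mathcal B$. Proposition A2 and a second use of Kantorovich's inequality give

$$
e(\mathcal M)\ge\frac{\|A\|^4}{\langle A,\Lambda^{-1}A\rangle\langle A,\Lambda A\rangle}\ge\frac{4\gamma}{(1+\gamma)^2},
$$

which is (4).

For equality, write $\kappa=m_2/m_1>1$ with positive integers $m_1,m_2$. Let $\Sigma_0$ have eigenvalues $(m_1+m_2)/(2m_j)$ with multiplicities $m_j$, for $j=1,2$. Their average is one, so $\Sigma_0$ can be chosen with unit diagonal (Horn, 1954). The two distinct eigenvalues have product $\gamma$ and sum $2\gamma$. Hence $A_0=I-\Sigma_0^{-1}=\Sigma_0/\gamma-I$, and this matrix is nonsingular. With $J$ the $2\times2$ matrix of ones, take

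$$
\Sigma=I_2\otimes\Sigma_0,\qquad \Delta=J\otimes(\Sigma_0-I).
$$

Then $A=A_1+A_2$, where $A_1=I_2\otimes A_0$ and $A_2=(J-I_2)\otimes A_0$. These are orthogonal elements of $\mathcal U^\perp$ with equal norms.

The elements of $\mathcal U$ and $\mathcal V$ are block diagonal, so $\Lambda A_2=A_2$. Also $\Sigma\in\mathcal U$, $I\in\mathcal V$ and $\Sigma-I\in\mathcal V^\perp$. It follows that $Q^*A_1=\Sigma-I$ and $Q(\Sigma-I)=\gamma A_1$. Thus $\Lambda A_1=A_1/\gamma$ and $\|A_*\|^2=(1+1/\gamma)\|A\|^2/2$.

Every $B\in\mathcal B$ has the form $J\otimes B_0$, so $\langle B,A_1\rangle=\langle B,A_2\rangle$. Therefore

$$
\langle Q^*B,Q^*A\rangle=\langle B,\gamma A_1+A_2\rangle=\tfrac12(1+\gamma)\langle Q^*B,A\rangle .
$$

The projection of $A$ onto $Q^*\mathcal B$ is consequently $2Q^*A/(1+\gamma)$, with squared norm $2\|A\|^2/(1+\gamma)$. Division by $\|A_*\|^2$ gives equality in (4).

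*Proof of Proposition 5.* Now let $J=I_k\otimes1_s1_s^T$ and $\Psi=(I+J)/2$. Let $D_0$ be diagonal, equal to $I_s$ on half of the $k$ blocks and to $-I_s$ on the others. It commutes with $\Psi$. Take $X'\sim N(0,\Psi)$ and $X_1=b^TX'+\sigma\varepsilon$, where $\varepsilon$ is an independent standard normal variable, $0<\sigma<1$, and $b$ is the positive multiple of $1_{ks}$ with $b^T\Psi b=1-\sigma^2$.

Let $\Sigma$ be the covariance matrix of $(X_1,X')$, and let $\Delta$ be its derivative when $b$ is replaced by $b+\tau D_0b$. Since $b^T\Psi D_0b=0$, the matrix $\Delta$ is hollow. It is supported on the first row and column, and so has rank two. With $\Gamma=(b,I)^T$ and $D=\operatorname{diag}(0,D_0)$,

$$
\Sigma=\Gamma\Psi\Gamma^T+\sigma^2e_1e_1^T,\qquad
\Delta+D\Sigma+\Sigma D=2\Gamma D_0\Psi\Gamma^T. \tag{A3}
$$

We first bound the information in $R$. The quantity $\|A_*\|^2$ is twice the smallest information in one observation obtainable by adding a rescaling direction to $\Delta$. The rescaling $\operatorname{diag}(d,D')$ gives

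$$
\dot\Psi=D'\Psi+\Psi D',\qquad \dot b=(D_0+dI-D')b,\qquad \dot\sigma=d\sigma.
$$

Factoring the likelihood into those of $X'$ and $X_1\mid X'$ yields

$$
\|A_*\|^2=\min_{d,D'}\big\{\|\Psi^{-1/2}\dot\Psi\Psi^{-1/2}\|^2+2\dot b^T\Psi\dot b/\sigma^2+4d^2\big\}.
$$

The first and last terms together form a positive definite quadratic form in $(d,D')$. As $\sigma\downarrow0$, the minimizers therefore stay bounded, and the middle term forces $D'-D_0-dI\to0$. The minimum tends to $\min_d(4\|D_0+dI\|^2+4d^2)=4ks$. Fix $\sigma$ so that $\|A_*\|^2\ge32ks/9$.

For a $q$-dimensional subspace, write a unit element of $Q^*\mathcal B$ as $\Sigma^{1/2}B\Sigma^{1/2}$. Then $B$ is a diagonal matrix plus a matrix of rank at most $q$, and $\operatorname{tr}\{B(D\Sigma+\Sigma D)\}=0$. The matrix $\bar B=\Gamma^TB\Gamma$ is a diagonal matrix plus a matrix of rank at most $q+1$. By (A3),

$$
\operatorname{tr}(B\Delta)=2\operatorname{tr}(\bar BD_0\Psi),\qquad
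\|\Psi^{1/2}\bar B\Psi^{1/2}\|\le1 .
$$

Since $\Psi\ge I/2$, we also have $\|\bar B\|\le2$.

Let $O$ be the off-diagonal part of $\bar B$. We use the decoupling device of Bourgain & Tzafriri (1987). If $\Pi$ is diagonal with independent Bernoulli$(1/2)$ entries, then $O=4E\{\Pi O(I-\Pi)\}$. The random matrix in this expectation has rank at most $q+1$ and mean squared norm $\|O\|^2/4$. Hence

$$
\|O\|_{\rm nuc}\le2(q+1)^{1/2}\|O\|\le4(q+1)^{1/2}.
$$

Using $\Psi=J-(J-I)/2$, we obtain

$$
\begin{aligned}
|\operatorname{tr}(\bar BD_0\Psi)|
&\le|\operatorname{tr}(\bar BD_0J)|+\tfrac12|\operatorname{tr}(OD_0J)|\\
&\le\|\Psi^{-1/2}D_0J\Psi^{-1/2}\|+\tfrac12s\|O\|_{\rm nuc}
\le2k^{1/2}+2s(q+1)^{1/2}.
\end{aligned}
$$

Thus $\|P_{Q^*\mathcal B}A\|^2\le32\{k+s^2(q+1)\}$, and the result follows from Proposition A2.

*Proof of Proposition 6.* We may assume that $\|A_*\|=1$. Let $\mathcal A=\{\Sigma^{-1/2}D\Sigma^{1/2}:D\text{ diagonal}\}$. This is a commutative algebra whose elements have real eigenvalues and whose symmetric parts form $\mathcal V$. We have

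$$
\widehat W:=\Sigma^{-1/2}\widetilde R\Sigma^{-1/2}=GWG^T,
$$

where $G\in\mathcal A$ has positive eigenvalues and is smooth in $W$. Equation (5) becomes

$$
\operatorname{tr}(N\widehat W)=\operatorname{tr}(N)\qquad(N\in\mathcal A). \tag{A4}
$$

Thus $\widehat W-I\in\mathcal V^\perp$. Since $I\in\mathcal V$, it follows that $\langle A_*,\widehat W\rangle=\langle A,\widehat W-I\rangle$, which is a function of $T=\alpha^T\widetilde R\alpha$.

Scores for rescaling have conditional mean zero given $R$, because rescaling does not change its law. Hence $E(\xi\mid R)=(n/2)E(\langle A_*,W\rangle\mid R)$. Put $f(W)=\langle A_*,\widehat W-W\rangle$. Since $\operatorname{var}\langle A_*,W\rangle=2/n$, the least squares property of conditional expectation gives

$$
i_n(R)\le n/2,\qquad i_n(T)\ge n/2-(n^2/4)\operatorname{var}\{f(W)\}. \tag{A5}
$$

It suffices to show that $\operatorname{var}\{f(W)\}\le Cp/n^2$ for $n\ge C_0p$. Here and below, $c$, $C$ and $C_0$ are positive absolute constants. Smaller $n$ are covered by increasing the constant in the proposition.

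Put $\eta=\|W-I\|_{\rm op}+\|P_{\mathcal V}(W-I)\|$, and suppose first that $\eta\le1/12$. Write $G=I+M$. Taking $N=MG^{-1}$ in (A4) gives

$$
\operatorname{tr}(MWG^T)=\operatorname{tr}(MG^{-1})\le\operatorname{tr}(M),
$$

because $x/(1+x)\le x$ for $x>-1$. Therefore

$$
\tfrac12\|M\|^2\le\operatorname{tr}(MWM^T)\le-\operatorname{tr}\{M(W-I)\}\le\eta\|M\| .
$$

It follows that $\|M\|\le2\eta$ and $\|\widehat W-I\|_{\rm op}\le(1+2\eta)^2(1+\eta)-1\le6\eta$.

The derivative of $\widehat W$ in a symmetric direction $E$ is $GEG^T+N\widehat W+\widehat WN^T$, where $N=\dot GG^{-1}\in\mathcal A$. By (A4), its trace against every element of $\mathcal A$ is zero. Taking that element to be $N$, and applying (A4) to $N^2$, gives

$$
\operatorname{tr}(NGEG^T)+\operatorname{tr}(N^2)+\operatorname{tr}(N\widehat WN^T)=0 .
$$

Since $\operatorname{tr}(N^2)\ge0$ and $\widehat W\ge I/2$, we have $\|N\|\le2\|GEG^T\|\le3\|E\|$. As $\operatorname{tr}(A_*N)=0$, the derivative of $f$ is

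$$
\langle A_*,GEG^T-E\rangle+2\operatorname{tr}\{A_*N(\widehat W-I)\}.
$$

Its modulus is at most $(4\eta+4\eta^2+36\eta)\|E\|$. Thus $\|\nabla f\|\le41\eta$ on the convex set $\{\eta\le1/12\}$.

Let $\pi$ be the nearest-point projection onto this set. It is a contraction, so $f_0(W)=f\{\pi(W)\}$ satisfies $\|\nabla f_0\|\le41\eta$ almost everywhere. Write $W=Z^TZ/n$, with $Z$ standard normal. The Gaussian Poincaré inequality, $\operatorname{var}\{u(Z)\}\le E\|\nabla u(Z)\|^2$, gives

$$
\operatorname{var}\{f_0(W)\}\le(C/n)E\{(1+\eta)\eta^2\}. \tag{A6}
$$

For symmetric $B$ with $\|B\|=1$, Bernstein's inequality for Gaussian quadratic forms states that

$$
\operatorname{pr}\{|\langle B,W-I\rangle|>2(x/n)^{1/2}+2x/n\}\le2e^{-x}\qquad(x>0);
$$

see Boucheron, Lugosi & Massart (2013) for both inequalities. Take a $1/4$-net of the unit sphere of $\mathbb R^p$ and a $1/2$-net of the unit sphere of the $p$-dimensional space $\mathcal V$. They bound $\eta$ by four times the maximum of at most $9^p+5^p$ such absolute values. For $n\ge C_0p$, the union bound then yields

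$$
E\{(1+\eta)\eta^2\}\le Cp/n,\qquad \operatorname{pr}(\eta>1/12)\le Ce^{-cn}.
$$

Finally, $\operatorname{tr}(\widehat W)=p$, so $|f(W)|\le p+\operatorname{tr}(W)$ and $|f_0(W)|\le3p$. Since $f=f_0$ when $\eta\le1/12$, the Cauchy–Schwarz inequality gives

$$
E\{(f-f_0)^2\}\le Cp^2e^{-cn/2}\le Cp/n^2.
$$

Together with (A6), this proves the required variance bound, and (A5) completes the proof.
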